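# Optimal Error Floors for Sharpness-aware Orthogonalized Momentum Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

The Soma framework runs Muon on gradients evaluated at points perturbed within a radius $\rho$. Its convergence theorem allows any perturbation direction and heavy-tailed noise, but has an error floor of order $\rho^\nu$ for $\nu$-Hölder gradients.

We determine the best possible floor when the perturbation rule is arbitrary and adaptive. If the gradient has smoothness order $s$, the floor is of order $\rho^s$, for every $s>0$. Under the original assumptions, the original algorithm attains it, at a faster rate than was known when $\nu<1$. With a Lipschitz Hessian, a variant using one gradient per iteration lowers the floor from $\rho$ to $\rho^2$. Higher orders are reached by a random walk whose expected number of gradient evaluations does not depend on the dimension. For band-limited losses of frequency $\omega$, the floor can be removed entirely if and only if $\omega\rho<\pi/2$. Lower bounds for all randomized methods match our floors for every $s$ and our rates for $s\ge1$.

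## 1 Introduction

We study the nonconvex training problem

$$\min_{W\in\mathbb R^{m\times n}} f(W):=\mathbb E_z f(W;z).$$

Sharpness-aware minimization (Sam) [2] evaluates each stochastic gradient at a perturbed point $W+E$, where $E$ has size at most $\rho$. Muon [3] moves along an orthogonalized momentum. Geetika et al. [1] combine the two in the Soma framework.

Their main theorem assumes a $\nu$-Hölder gradient with constant $L$ and noise with a bounded $p$-th moment. For any perturbation direction, it bounds the average nuclear norm of the gradient by $\epsilon+O(L\rho^\nu)$ after $O\big(\epsilon^{-1-\frac1\nu-\frac p{\nu(p-1)}}\big)$ iterations. They describe the second term as irreducible.

This leaves three questions. First, can the rate be improved? Second, can a smoother loss have a smaller floor without any restriction on the perturbation rule? Third, can the floor vanish at a fixed positive radius? We answer all three affirmatively.

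| Result | Assumption | Floor | Exponent of $1/\epsilon$ | Gradients per iteration |
|---|---|---|---|---|
| [1, Theorem 1] | $\nu$-Hölder gradient | $\rho^\nu$ | $1+\frac1\nu+\frac p{\nu(p-1)}$ | 1 |
| Theorem 1(a) | same, with the same algorithm | $\rho^\nu$ | $1+\frac1\nu+\frac p{p-1}$ | 1 |
| Theorem 1(b) | order $s\in(1,2]$ | $\rho^s$ | $1+\frac1s+\frac p{p-1}$ | 1 |
| Theorem 1(c) | any order $s>1$ | $\rho^s$ | $1+\frac1s+\frac p{p-1}$ | $O(s)$ expected |
| Theorem 2 | band-limited, $\omega\rho<\frac\pi2$ | $0$ | $1+\frac1s+\frac p{p-1}$, any $s\in\mathbb N$ | $O\big(\frac s{1-\sin\omega\rho}\big)$ expected |

The main difficulty is that the rule also displaces every point used to correct an earlier perturbation. Ordinary extrapolation therefore fails, and fitting a multivariate polynomial costs a power of the dimension. We write the effect of one perturbation as a combination of gradients on a line, with total absolute weight below one. This correction can be applied recursively, and the resulting series can be sampled by a short random walk.

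## 2 Related Work

**Sharpness-aware optimization.** Si and Yun [4] show that Sam at a constant radius can fail to converge, and Adly and Le [5] study stationarity floors and vanishing radii. Zhong et al. [6] combine spectral perturbations with Muon empirically. Apart from [1], the closest analysis is that of Zhai et al. [7]. It treats two perturbation rules under bounded variance and removes a term linear in $\rho$ by taking $\rho=T^{-3/4}$.

**Muon and its variants.** Iiduka [8] analyzes Muon under Hölder smoothness. Hübler et al. [9] and Zhang and Lin [10] prove tight bounds for Lipschitz gradients, with noise measured in the nuclear norm. Zhang and Lin also accelerate Muon under a Lipschitz Hessian, using the gradient transport of Cutkosky and Mehta [11]. These results concern unperturbed gradients.

**Convergence under heavy-tailed noise.** He et al. [12] exploit higher-order smoothness in Euclidean space by extrapolating at several points. For Lipschitz losses in Euclidean space, our exponent for $s<1$ also follows from the nonsmooth guarantees of Liu [13]. We borrow the transport and extrapolation ideas of [11, 12], and we do not claim the exponents at $\rho=0$ as new. Our contribution is to retain them under arbitrary perturbations, down to the optimal floor. The lower bound on the rate rescales the construction of [18, 19].

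**Sampling at displaced points.** Beurling proved that a function of frequency $\omega$ is determined by its values on any $\rho$-net with $\omega\rho<\pi/2$, and that this constant is sharp; see [14]. Theorem 2 is an algorithmic counterpart for adaptive displacements and noisy samples. Sampling a Neumann series by a random walk is due to von Neumann and Ulam [15]. Our one-dimensional formulas use the classical interpolation arguments behind Bernstein's inequality. The centering step in Section 4 is a form of error feedback [16].

## 3 Problem Formulation

**Notation and setup.** We write $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_F$ for the operator, nuclear and Frobenius norms. We set $r=\min\{m,n\}$ and assume $f(W_0)-\inf f\le D$.

**Perturbed gradient calls.** A *call at $X$* has two stages.

1. The perturbation rule chooses $E$ with $\|E\|\le\rho$. The choice may be random and may depend on $f$, on $X$ and on the entire past.
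2. A fresh sample is drawn, and the method receives $E$ and $G=\nabla f(X+E)+\xi$.

A *method* is any randomized algorithm that accesses $f$ only through calls. Since the rule sees $X$, a method cannot in general cancel $E$ by shifting $X$ beforehand.

The model covers the stale-gradient, projected, momentum and random rules of [1]. It also covers fresh-gradient perturbations computed on an independent sample. The martingale argument in [1] needs the same order of the two stages. Remark 3 treats rules that see the current sample.

**The outer update.** Let $\beta\in[0,1)$, $\alpha=1-\beta$ and $N_0=0$. All our algorithms form a gradient estimate $H_t$ and set

$$N_t=\beta N_{t-1}+\alpha H_t,\qquad W_t=W_{t-1}-\eta O_t, \tag{1}$$

where, for some $\chi\ge1$,

$$\|O_t\|\le1,\qquad \langle N_t,O_t\rangle\ge\|N_t\|_*/\chi. \tag{2}$$

The exact polar factor has $\chi=1$. If Newton–Schulz has polar error $\varepsilon_q<1$, as in [1], dividing its output by $1+\varepsilon_q$ gives $\chi\le2\chi_q$, where $\chi_q=1/(1-\varepsilon_q)$. This division only rescales $\eta$.

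## 4 Algorithm

Set $W_{-1}=W_0$ and $\Delta_t=W_{t-1}-W_{t-2}$.

**Soma.** The framework of [1] makes one call at $W_{t-1}$ and uses the returned gradient as $H_t$.

**Centered Soma (C-Soma).** Let $E_{t-1}$ be the previous perturbation, with $E_0=0$. Make one call at

$$X_t=W_{t-1}+\frac\beta\alpha\Delta_t-\beta E_{t-1}, \tag{3}$$

and use the returned gradient as $H_t$. The last term makes the perturbations telescope inside the momentum average.

**The walk.** A *stencil* is a finite or countable family of real pairs $(w_j,t_j)$ such that

$$\gamma:=\sum_j|w_j|<1,\qquad c:=1-\sum_jw_j\in(0,1].$$

We will choose stencils for which $\nabla f(X)\approx c\nabla f(X+E)+\sum_jw_j\nabla f(X+t_jE)$. A call supplies the first term, and the sum is sampled recursively.

> **Walk$(X)$**
>
> 1. Set $X_0=X$ and $\tau_0=1$.
> 2. For $i=0,1,\dots$, make a call at $X_i$ and receive $(E_i,G_i)$. Then, using fresh randomness:
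>    - with probability $|w_j|$, set $X_{i+1}=X_i+t_jE_i$ and $\tau_{i+1}=\operatorname{sign}(w_j)\,\tau_i$;
>    - with probability $1-\gamma$, stop and set all later $\tau$'s to zero.
> 3. Return $\widehat G=G_0+c\sum_{i\ge1}\tau_i(G_i-G_0)$.

**Walk-Soma (W-Soma).** Fix an integer $k\ge1$. For $\theta\in(0,1]$, put $J=\lceil k/2\rceil$ and $y=\theta/(2k)$. For $1\le j\le J$ define

$$x_j=\sin\frac{(2j-1)\pi}{2(2J-1)},\qquad
a^\theta_{\pm j}=\pm\frac y{x_j}\prod_{l\ne j}\frac{y^2-x_l^2}{x_j^2-x_l^2},\qquad
u^\theta_{\pm j}=\frac12\pm\frac k\theta x_j. \tag{4}$$

W-Soma uses the stencil $(w_j,t_j)=(-a_j^{1/4},u_j^{1/4})$, indexed by $j=\pm1,\dots,\pm J$. By Lemma 1 below, it has $c=1$ and $\gamma\le1/4$. The gradient estimate is

$$H_t=\operatorname{Walk}(W_{t-1})+\frac\beta\alpha\sum_ja_j^\alpha\operatorname{Walk}(W_{t-2}+u_j^\alpha\Delta_t). \tag{5}$$

An iteration makes at most $\frac43(k+2)$ calls in expectation.

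## 5 Convergence Analysis

The stationarity criterion and the first two assumptions are those of [1].

**Definition 1.** A run attains $\epsilon$-stationarity in $T$ steps if $\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(W_{t-1})\|_*\le\epsilon$.

**Assumption 1 (Hölder gradient).** For some $\nu\in(0,1]$ and $L>0$, we have $\|\nabla f(X)-\nabla f(Y)\|_*\le L\|X-Y\|^\nu$ for all $X,Y$.

**Assumption 2 (Bounded $p$-th moment).** For some $p\in(1,2]$, the noise in each call satisfies $\mathbb E\xi=0$ and $\mathbb E\|\xi\|_F^p\le\sigma^p$, conditionally on everything up to and including the choice of $E$.

For minibatches of size $B$, inequality (10) below allows $\sigma$ to be replaced by $2\sigma B^{1/p-1}$.

A *line restriction* is a function $h(t)=\nabla f(X+tU)$ with $\|U\|\le1$.

**Assumption 3 (Smoothness of order $s$).** Write $s=k+\mu$ with $k\ge0$ an integer and $\mu\in(0,1]$. There is $L_s>0$ such that every line restriction is $C^k$ and satisfies $\|h^{(k)}(t)-h^{(k)}(0)\|_*\le L_s|t|^\mu$.

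For $s=\nu$ and $L_s=L$, this is Assumption 1.

**Theorem 1 (Convergence under an arbitrary perturbation rule).** *Let Assumptions 1 and 2 hold, and consider one of the following cases.*

- *(a) Soma, with $s=\nu$, $L_s=L$ and $\bar\sigma=\sigma$.*
- *(b) C-Soma, under Assumption 3 with $1<s\le2$, and with $\bar\sigma=\sigma$.*
- *(c) W-Soma, under Assumption 3 with $s>1$, and with $\bar\sigma=32(\sigma+5kL\rho^\nu)$.*

*Let $\epsilon>0$ satisfy*

$$\epsilon\ge12\chi L_s(24\rho)^s. \tag{6}$$

*Put $\epsilon_0=\epsilon/(12\chi)$ and*

$$\kappa=\frac16\Big(\frac{\epsilon_0}{L_s}\Big)^{1/s},\qquad
\alpha=\min\Big\{1,\ \frac1\kappa\Big(\frac{\epsilon_0}L\Big)^{1/\nu},\ \Big(\frac{\epsilon_0}{\sqrt r\,\bar\sigma}\Big)^{\frac p{p-1}}\Big\},\qquad \eta=\alpha\kappa.$$

*Then, for every perturbation rule, the run attains $\epsilon$-stationarity whenever*

$$T\ge\frac{3D+2L\kappa^{1+\nu}}{\epsilon_0}\left[\Big(\frac L{\epsilon_0}\Big)^{1/\nu}+6\Big(\frac{L_s}{\epsilon_0}\Big)^{1/s}\Big(1+\Big(\frac{\sqrt r\,\bar\sigma}{\epsilon_0}\Big)^{\frac p{p-1}}\Big)\right]. \tag{7}$$

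**Remark 1.** Case (a) improves [1, Theorem 1] for every $\nu<1$ by changing only the parameters. For example, at $\nu=1/2$ and $p=2$ the complexity falls from $\epsilon^{-7}$ to $\epsilon^{-5}$.

Lowering the floor does require a change to the algorithm. Consider the scalar losses $\frac L2(w\mp\rho)^2$ with the respective rules $E\equiv\pm\rho$. Both return the gradient $Lw$ at $w$, so Soma produces the same iterates on both. On one of them its average gradient norm is at least $L\rho$, for any choice of parameters, although the Hessian is constant.

**Corollary 1.** *Let Assumptions 1 and 2 hold.*

*(i) Suppose, as in [1, Assumption 3], that $f$ is $C^2$ and*

$$|\langle U,(\nabla^2f(X)-\nabla^2f(Y))[U]\rangle|\le L_H\|X-Y\|\,\|U\|^2.$$

*Then C-Soma has floor $O(\chi L_H\rho^2)$. For $\nu=1$ it needs $O(\epsilon^{-(5p-3)/(2p-2)})$ calls.*

*(ii) Suppose all line restrictions satisfy $\|h^{(i)}(t)\|_*\le A\,i!/R^i$ for $i\ge1$, and $s:=\lfloor R/(24e\rho)\rfloor\ge2$. Then W-Soma has floor at most $12\chi Ae^{-s}$.*

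*(iii) With no further assumption, fix $k\ge1$ and define*

$$\Lambda_k(R)=\sup_{X,\ \|U\|\le R}\ \inf_{\deg P\le k}\ \max_{|t|\le1}\|\nabla f(X+tU)-P(t)\|_*\ \le\ LR^\nu.$$

*Take $H_t=\operatorname{Walk}(W_{t-1})$ with the stencil of W-Soma. Then Theorem 1(a) holds with the $\bar\sigma$ of case (c), and with (6) replaced by $\epsilon\ge36\chi\Lambda_k(4k\rho)$.*

**Remark 2.** C-Soma cancels the first-order effect of the perturbations. It does not cancel the quadratic term in their Taylor expansion, which is the gradient of a curvature penalty. For $s>2$, W-Soma cancels that term too. Our results concern stationarity of $f$ and make no claim about generalization.

**Remark 3.** Case (c) extends to rules that see the current sample, provided each sample loss satisfies Assumptions 1 and 3. One uses a single fresh sample throughout each walk; see Appendix A.

### 5.1 Removing the floor

We call $f$ *$(A,\omega)$-band-limited* if every line restriction is smooth and satisfies $\|h^{(i)}(t)\|_*\le A\omega^i$ for all $i\ge0$.

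**Theorem 2 (Exact critical radius).** *Consider $(A,\omega)$-band-limited losses under Assumption 2, with $\rho>0$ fixed.*

*(i) Let $\omega\rho<\pi/2$ and let $s\ge1$ be an integer. For every $\epsilon\in(0,1]$, update (1) with a suitable $H_t$ attains $\epsilon$-stationarity against every rule. The expected number of calls is $O\big(\epsilon^{-1-\frac1s-\frac p{p-1}}\big)$, with a constant independent of $\epsilon$ and of $\max\{m,n\}$.*

*(ii) Let $\omega\rho\ge\pi/2$. There is a rule such that the output $\widehat W$ of any method satisfies $\mathbb E\|\nabla f(\widehat W)\|_*\ge A/2$ on some such loss with $\sigma=0$ and $D=2A/\omega$.*

Every point satisfies $\|\nabla f\|_*\le A$. At the critical radius, the floor therefore jumps from zero to at least half of this trivial bound.

### 5.2 Lower bounds

**Theorem 3.**

*(i) For all $\nu\in(0,1]$ and $s,\rho,L,L_s,D>0$, there is a rule with the following property. For any method, some loss satisfying Assumptions 1–3 with $\sigma=0$ has*

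$$\mathbb E\|\nabla f(\widehat W)\|_*\ge\frac14\min\Big\{L_s\Big(\frac{2\rho}\pi\Big)^s,\ L\Big(\frac{2\rho}\pi\Big)^\nu,\ \frac{\pi D}{2\rho}\Big\}.$$

*(ii) Let $\nu=1$ and $s\ge1$, with $L_s=L$ if $s=1$. Fix $r$, $p$ and $D,L,L_s,\sigma>0$. For every sufficiently small $\epsilon$ there is $n\ge r$ such that the following holds on $\mathbb R^{r\times n}$, even for the rule $E\equiv0$. Any method guaranteeing $\mathbb E\|\nabla f(\widehat W)\|_*\le\epsilon$ under Assumptions 1–3 needs, in the worst case, at least*

$$c_{s,p}\,\frac D\epsilon\Big(\frac{L_s}\epsilon\Big)^{1/s}\Big(\frac{\sqrt r\,\sigma}\epsilon\Big)^{\frac p{p-1}}$$

*expected calls, where $c_{s,p}>0$ depends only on $s$ and $p$.*

**Remark 4.** In each case of Theorem 1, the first entry of the minimum in (i) is the smallest once $\rho$ is small. The floor (6) is then optimal up to a factor $48\chi$ and a rescaling of $\rho$ by $12\pi$, uniformly in $s$ and the dimension.

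For bounded $\chi$, part (ii) matches the leading term of (7) in $\epsilon,D,L_s,\sigma$ and $r$. In case (c) this requires $L\rho=O(\sigma)$. We do not prove a lower bound on the rate for $s<1$.

## 6 Conclusion

Against an arbitrary perturbation rule, the best achievable floor has order $\rho^s$ at smoothness order $s$, and Muon's update attains it. For band-limited losses, the floor vanishes exactly below the radius $\pi/(2\omega)$. We have not determined whether the extra noise $L\rho^\nu$ introduced by the walk is necessary, and we have not evaluated the algorithms experimentally.

# Supplementary Material

## A Analysis of the Walk

Under Assumption 3, Taylor's theorem gives the following bound. If $P$ is the degree-$k$ Taylor polynomial of $t\mapsto\nabla f(X+t\Delta)$ at $t_0$, then

$$\|\nabla f(X+t\Delta)-P(t)\|_*\le\frac{L_s}{k!}\big(|t-t_0|\,\|\Delta\|\big)^s. \tag{8}$$

**Lemma 1 (A difference formula with small weights).** *The coefficients (4) satisfy $\sum_ja_j^\theta=0$ and $\sum_j|a_j^\theta|\le\theta$. Every polynomial $P$ of degree at most $k$ satisfies $P(1)-P(0)=\sum_ja_j^\theta P(u_j^\theta)$. Under Assumption 3 with $s>1$,*

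$$\Big\|\nabla f(X+\Delta)-\nabla f(X)-\sum_ja_j^\theta\nabla f(X+u_j^\theta\Delta)\Big\|_*\le\theta L_s\Big(\frac{6\|\Delta\|}\theta\Big)^s. \tag{9}$$

*Proof.* We drop the superscript $\theta$. The weights sum to zero by symmetry.

If $\deg Q\le k$, then $(Q(x)-Q(-x))/x$ is a polynomial of degree at most $J-1$ in $x^2$. Lagrange interpolation at $x_1^2,\dots,x_J^2$ gives

$$Q(y)-Q(-y)=\sum_{j=1}^Ja_j\big(Q(x_j)-Q(-x_j)\big).$$

The choice $Q(x)=P(\frac12+\frac k\theta x)$ proves the polynomial identity.

Let $\bar k=2J-1\le k$. Since $y<1/\bar k\le x_1<\dots<x_J$, the sign of $a_j$ is $(-1)^{j-1}$ for $j\ge1$. The odd polynomial $Q(x)=\sin(\bar k\arcsin x)$ has degree $\bar k$ and satisfies $Q(x_j)=(-1)^{j-1}$. Using $|\sin\bar k\varphi|\le\bar k|\sin\varphi|$, we obtain

$$\sum_{j=1}^J|a_j|=Q(y)\le\bar ky\le\theta/2.$$

The negative indices contribute the same amount.

Finally, apply the polynomial identity to the Taylor polynomial at $t_0=1/2$. By (8), the left side of (9) is at most

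$$\frac{L_s\|\Delta\|^s}{k!}\Big(2^{1-s}+\theta\Big(\frac k\theta\Big)^s\Big)\le\frac{2k^s}{k!}\,\theta L_s\Big(\frac{\|\Delta\|}\theta\Big)^s,$$

because $2^{1-s}\le1\le\theta(k/\theta)^s$. Since $s\le k+1$, we have $2k^s/k!\le2ke^k\le(2e)^k\le6^s$. ∎

For a random matrix $Z$, write $\|Z\|_{(p)}=(\mathbb E\|Z\|_F^p)^{1/p}$.

**Lemma 2 (Bias and noise of the walk).** *Let Assumption 2 hold. Suppose that, for all $X$ and all $\|E\|\le\rho$,*

$$\Big\|\nabla f(X)-c\nabla f(X+E)-\sum_jw_j\nabla f(X+t_jE)\Big\|_*\le b,$$

*and that $\|\nabla f(X+tE)-\nabla f(X)\|_*\le V$ for $t=1$ and for every $t=t_j$. Then, for every rule and conditionally on the history before it starts, $\operatorname{Walk}(X)$ makes $1/(1-\gamma)$ expected calls and satisfies*

$$\|\mathbb E\widehat G-\nabla f(X)\|_*\le\frac b{1-\gamma},\qquad
\|\widehat G-\nabla f(X)\|_{(p)}\le\frac{2(\sigma+V)}{(1-\sqrt\gamma)^2}.$$

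*Proof.* Terms multiplied by $\tau_i=0$ are read as zero. The walk's random choices have a fixed law and are made after $G_0$ is received. Hence $\tau_i$ is independent of $G_0$, with

$$\Pr(\tau_i\ne0)=\gamma^i,\qquad \mathbb E\tau_i=(1-c)^i.$$

Summing the first identity gives the expected number of calls.

*Noise.* Each move changes the gradient by at most $V$. On the event $\tau_i\ne0$ we therefore have $\|G_i-\nabla f(X)\|_F\le\|\xi_i\|_F+(i+1)V$. This event is determined before call $i$, so

$$\|\tau_i(G_i-\nabla f(X))\|_{(p)}\le\gamma^{i/p}(i+1)(\sigma+V).$$

By independence, $\|\tau_i(G_0-\nabla f(X))\|_{(p)}\le\gamma^{i/p}(\sigma+V)$. Since $c\le1$ and $p\le2$, Minkowski's inequality gives

$$\|\widehat G-\nabla f(X)\|_{(p)}\le(\sigma+V)\Big(1+\sum_{i\ge1}(i+2)\gamma^{i/2}\Big)\le\frac{2(\sigma+V)}{(1-\sqrt\gamma)^2}.$$

These bounds also justify taking expectations term by term.

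*Bias.* Since $c\sum_{i\ge1}\mathbb E\tau_i=1-c$, independence gives

$$\mathbb E\widehat G=c\sum_{i\ge0}\mathbb E[\tau_iG_i].$$

Let $Q_i=\mathbb E[\tau_i\nabla f(X_i)]$. Averaging over the noise in call $i$, and over the random choice that follows it, gives

$$\mathbb E[\tau_iG_i]=\mathbb E[\tau_i\nabla f(X_i+E_i)],\qquad
Q_{i+1}=\mathbb E\Big[\tau_i\sum_jw_j\nabla f(X_i+t_jE_i)\Big].$$

The hypothesis holds for every value of $(X_i,E_i)$, however the rule chooses $E_i$. Thus

$$\|Q_i-Q_{i+1}-c\,\mathbb E[\tau_iG_i]\|_*\le b\gamma^i.$$

We have $Q_0=\nabla f(X)$ and $\|Q_i\|_*\le\gamma^i(\|\nabla f(X)\|_*+iV)\to0$. Summing over $i$ proves the bias bound. ∎

**The stencil of W-Soma.** Here $c=1$, $\gamma\le1/4$ and $|t_j|\le5k$. By (9) and Assumption 1 we may take $b=\frac14L_s(24\rho)^s$ and $V=5kL\rho^\nu$. Each walk therefore has bias at most $\frac13L_s(24\rho)^s$, and error at most $8(\sigma+V)$ in the norm $\|\cdot\|_{(p)}$.

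For Remark 3, condition on the walk's sample $z$ and apply Lemma 2 to $f(\cdot\,;z)$ with $\sigma=0$. Averaging over $z$ gives the same bias bound and an error of at most $8V+\sigma$. The proof of case (c) uses only these two properties of the walk.

## B Convergence Analysis under Heavy-Tailed Gradient Noise

We use the von Bahr–Esseen inequality in Euclidean space; see [17]. For martingale differences $\zeta_i$ and $p\in(1,2]$,

$$\mathbb E\Big\|\sum_i\zeta_i\Big\|_F^p\le2\sum_i\mathbb E\|\zeta_i\|_F^p. \tag{10}$$

### B.1 Proof of Theorem 1

Condition (6) and the choice of parameters give

$$\rho\le\kappa/4,\qquad L_s(6\kappa)^s=\epsilon_0,\qquad L\eta^\nu\le\epsilon_0,\qquad \sqrt r\,\bar\sigma\alpha^{1-1/p}\le\epsilon_0.$$

Suppose $\zeta_i$ are martingale differences with $\|\zeta_i\|_{(p)}\le\bar\sigma$. By (10), $\|\cdot\|_*\le\sqrt r\|\cdot\|_F$ and $1-\beta^p\ge\alpha$,

$$\mathbb E\Big\|\alpha\sum_{i=1}^t\beta^{t-i}\zeta_i\Big\|_*\le\sqrt r\,\alpha\Big(\frac{2\bar\sigma^p}{1-\beta^p}\Big)^{1/p}\le2\epsilon_0. \tag{11}$$

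Write $g_t=\nabla f(W_{t-1})$, so that $g_0=g_1=\nabla f(W_0)$. We show in each case that

$$\mathbb E\|N_t-g_t\|_*\le\beta^t\|g_0\|_*+5\epsilon_0. \tag{12}$$

**Bound for case (a).** Unrolling (1) gives

$$N_t-g_t=-\beta^tg_0+\alpha\sum_{i=1}^t\beta^{t-i}\xi_i+B_t,$$

where

$$B_t=\alpha\sum_{i=1}^t\beta^{t-i}\big(\nabla f(W_{i-1}+E_i)-g_t\big)+\beta^t(g_0-g_t).$$

The weights in $B_t$ form the law of $\min\{I,t\}$, where $\Pr(I=j)=\alpha\beta^j$ for $j\ge0$. The point corresponding to the value $j$ lies within $\rho+j\eta$ of $W_{t-1}$. Since $\mathbb EI=\beta/\alpha$, Assumption 1 and Jensen's inequality give $\|B_t\|_*\le L(\rho+\kappa)^\nu\le\epsilon_0$. Together with (11), this proves (12).

**Bound for case (b).** Let $Y_t=X_t+E_t$ be the evaluation point, and let $Z_t=W_{t-1}+\alpha E_t$, so that $Z_0=W_0$. Definition (3) gives

$$Z_t=\beta Z_{t-1}+\alpha Y_t.$$

Moreover,

$$\|Z_t-Z_{t-1}\|\le\eta+2\alpha\rho\le2\alpha\kappa,\qquad
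\|Y_t-Z_t\|=\frac\beta\alpha\|Z_t-Z_{t-1}\|\le2\kappa.$$

Define $b_t$ by

$$\alpha b_t=\beta\nabla f(Z_{t-1})+\alpha\nabla f(Y_t)-\nabla f(Z_t).$$

The three points are collinear. When we expand at $Z_t$ along their line, the constant and linear terms cancel. By (8) with $k=1$,

$$\alpha\|b_t\|_*\le L_s(2\alpha\kappa)^s+\alpha L_s(2\kappa)^s\le2\alpha\epsilon_0.$$

The error $\mathcal E_t=N_t-\nabla f(Z_t)$ satisfies

$$\mathcal E_t=\beta\mathcal E_{t-1}+\alpha b_t+\alpha\xi_t,\qquad \mathcal E_0=-g_0.$$

Unrolling and using (11) gives $\mathbb E\|\mathcal E_t\|_*\le\beta^t\|g_0\|_*+4\epsilon_0$. Finally, $\|\nabla f(Z_t)-g_t\|_*\le L(\alpha\rho)^\nu\le L\eta^\nu\le\epsilon_0$. This proves (12).

**Bound for case (c).** Let $\Gamma_t=g_t+\frac\beta\alpha(g_t-g_{t-1})$. Then

$$N_t-g_t=\beta(N_{t-1}-g_{t-1})+\alpha(H_t-\Gamma_t).$$

Let $\mathcal F_{t-1}$ be the history before iteration $t$. Let $H_t^\circ$ be (5) with each walk replaced by the exact gradient at its starting point. Both $\Gamma_t$ and $H_t^\circ$ are $\mathcal F_{t-1}$-measurable. By (9) with $\theta=\alpha$ and $\|\Delta_t\|\le\alpha\kappa$,

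$$\|H_t^\circ-\Gamma_t\|_*\le L_s(6\kappa)^s=\epsilon_0.$$

The coefficients of the walks in (5) have total absolute value at most $2$. The bounds following Lemma 2 and the tower property therefore give

$$\|\mathbb E[H_t\mid\mathcal F_{t-1}]-H_t^\circ\|_*\le\tfrac23L_s(24\rho)^s\le\epsilon_0,\qquad
\|H_t-H_t^\circ\|_{(p)}\le\bar\sigma/2.$$

Put $\zeta_t=H_t-\mathbb E[H_t\mid\mathcal F_{t-1}]$. Then $\|\zeta_t\|_{(p)}\le\bar\sigma$ and $\|H_t-\Gamma_t-\zeta_t\|_*\le2\epsilon_0$. Unrolling the recursion and applying (11) proves (12).

**Closing arguments.** Integrating Assumption 1 along a segment gives

$$f(Y)\le f(X)+\langle\nabla f(X),Y-X\rangle+L\|Y-X\|^{1+\nu}. \tag{13}$$

By (2),

$$\langle g_t,O_t\rangle\ge\frac{\|N_t\|_*}\chi-\|N_t-g_t\|_*\ge\frac{\|g_t\|_*}\chi-2\|N_t-g_t\|_*.$$

Apply (13) to each step, sum over $t$, and use (12) and $L\eta^\nu\le\epsilon_0$. This yields

$$\frac1{\chi T}\sum_{t=1}^T\mathbb E\|g_t\|_*\le\frac D{\eta T}+\frac{2\|g_0\|_*}{\alpha T}+11\epsilon_0=\frac{D+2\kappa\|g_0\|_*}{\eta T}+11\epsilon_0.$$

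Applying (13) to a step of length $\kappa$ from $W_0$ along the negative polar factor of $g_0$ shows that $\kappa\|g_0\|_*\le D+L\kappa^{1+\nu}$. The bracket in (7) is at least $1/\eta$. Hence the right side above is at most $12\epsilon_0=\epsilon/\chi$. ∎

### B.2 Proof of Corollary 1

(i) Let $M=\nabla^2f(X)-\nabla^2f(Y)$ and $\|U\|,\|U'\|\le1$. Polarization with $U\pm U'$ gives $|\langle U',M[U]\rangle|\le2L_H\|X-Y\|$. Thus Assumption 3 holds with $s=2$ and $L_2=2L_H$, and Theorem 1(b) applies.

(ii) Assumption 3 holds with $L_s=A\,s!/R^s$. Hence $L_s(24\rho)^s\le A(24s\rho/R)^s\le Ae^{-s}$.

(iii) The points $X$, $X+E$ and $X+t_jE$ lie on the segment $\{X+E/2+4ktE:|t|\le1\}$. The stencil is exact on polynomials of degree at most $k$, so Lemma 2 applies with $b=(2+\frac14)\Lambda_k(4k\rho)$. The bias of each walk is then at most $3\Lambda_k(4k\rho)\le\epsilon_0$, and its centered noise has norm $\|\cdot\|_{(p)}$ at most $\bar\sigma$.

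Repeat case (a) with $E_i=0$ and this additional bias, which adds at most $\epsilon_0$. Bound (12) still holds, and the closing arguments are unchanged. ∎

## C The Critical Radius and the Lower Bounds

### C.1 Proof of Theorem 2

**Part (i).** Let $\phi=\omega\rho\in(0,\pi/2)$. For $j\in\mathbb Z$ define

$$t_j=1+\Big(j+\frac12\Big)\frac\pi\phi,\qquad w_j=\frac{(-1)^{j+1}\cos\phi}{\phi\,t_j(t_j-1)}.$$

Since $\phi<\pi/2$, no $t_j$ lies in $[0,1]$. Hence $w_j$ has sign $(-1)^{j+1}$.

Let $\psi$ be an entire function with $|\psi(z)|\le Ce^{\phi|\operatorname{Im}z|}$. Integrate

$$\frac{\psi(z)}{z(z-1)\cos(\phi(z-1))}$$

over the boundary of the square centered at $1$ with half-side $l\pi/\phi$, where $l$ is a positive integer. On this contour $|\cos(\phi(z-1))|\ge e^{\phi|\operatorname{Im}z|}/4$, so the integral is $O(1/l)$. The residues at $0$, $1$ and $t_j$ are $-\psi(0)/\cos\phi$, $\psi(1)$ and $w_j\psi(t_j)/\cos\phi$. Letting $l\to\infty$ gives

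$$\psi(0)=\cos\phi\;\psi(1)+\sum_jw_j\psi(t_j). \tag{14}$$

Taking $\psi\equiv1$ shows that $c=\cos\phi$. Taking $\psi(z)=\sin(\phi(z-1))$, for which $\psi(t_j)=(-1)^j$, shows that $\gamma=\sin\phi<1$. So $(w_j,t_j)$ is a stencil.

Now let $\|E\|\le\rho$, and let $\psi$ be any entry of $t\mapsto\nabla f(X+tE)$. Then $|\psi^{(i)}|\le A\phi^i$ on $\mathbb R$. Taylor expansion at $\operatorname{Re}z$ shows that $\psi$ extends to an entire function with $|\psi(z)|\le Ae^{\phi|\operatorname{Im}z|}$. By (14), Lemma 2 applies with $b=0$ and $V=2A$.

Consequently, $\operatorname{Walk}(X)$ is a conditionally unbiased estimate of $\nabla f(X)$. It satisfies Assumption 2 with noise level $2(\sigma+2A)/(1-\sqrt{\sin\phi})^2$ and costs $1/(1-\sin\phi)$ expected calls. It therefore simulates a call of radius zero.

Apply Theorem 1 to the simulated calls with $\rho=0$, $\nu=1$, $L=A\omega$ and $L_s=A\omega^s$. Use case (a) if $s=1$ and case (c) otherwise. Condition (6) holds for every $\epsilon>0$, and (7) gives the stated complexity.

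**Part (ii).** Let the rule round the entry $X_{11}$ to the nearest multiple of $\pi/\omega$. Then $\|E\|\le\pi/(2\omega)\le\rho$. Consider

$$f_\pm(W)=\frac A\omega\sin\Big(\omega W_{11}\pm\frac\pi4\Big). \tag{15}$$

Both losses are $(A,\omega)$-band-limited and have gap at most $2A/\omega$. Their gradients agree whenever $\omega W_{11}\in\pi\mathbb Z$, so the output of any method has the same law on both.

For every $W$, writing $x=\omega W_{11}+\pi/4$, we have

$$\|\nabla f_+(W)\|_*+\|\nabla f_-(W)\|_*=A(|\cos x|+|\sin x|)\ge A.$$

One of the two expected gradient norms is therefore at least $A/2$. ∎

### C.2 Proof of Theorem 3

**Part (i).** Use the rounding rule and the losses (15) with $\omega=\pi/(2\rho)$. Their line restrictions satisfy

$$\|h^{(k)}(t)-h^{(k)}(0)\|_*\le A\omega^k\min\{2,\omega|t|\}\le2A\omega^s|t|^\mu.$$

In the same way, Assumption 1 holds with constant $2A\omega^\nu$. The choice $A=\frac12\min\{L_s\omega^{-s},L\omega^{-\nu},D\omega\}$ meets all the requirements, and the lower bound $A/2$ is the claim.

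**Part (ii).** We use the randomly rotated hard instance of [18, Section 4]. Its higher derivatives are bounded in [19], and its noise is that of [18, Lemma 3]. These results give the following.

> For every integer $K\ge3$ and every $\vartheta\in(0,1]$, there are a dimension $d$, a random smooth function $F:\mathbb R^d\to\mathbb R$, and an unbiased gradient oracle with three properties.
>
> 1. $F(0)-\inf F\le12K$. For each $i\ge1$, the $i$-th derivative of $F$ is $\ell_i$-Lipschitz, where $\ell_i$ depends only on $i$.
> 2. The oracle's error has Euclidean norm at most $23|z/\vartheta-1|$, where $z\sim\mathrm{Bernoulli}(\vartheta)$ is fresh at each query.
> 3. For any randomized algorithm, with probability at least $1/2$, all of its first $(K-\log4)/(2\vartheta)$ queries satisfy $\|\nabla F\|_2\ge1/2$.

*Embedding.* Take $n=rd$ and $W_0=0$. Split $W$ into $d$ square blocks $W^{(i)}$, and define $(\Pi W)_i=\operatorname{tr}(W^{(i)})/r$. The adjoint $\Pi^*v=\frac1r[v_1I_r,\dots,v_dI_r]$ has $r$ singular values equal to $\|v\|_2/r$. Therefore

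$$\|\Pi^*v\|_*=\|v\|_2,\qquad \|\Pi^*v\|_F=\|v\|_2/\sqrt r,\qquad \|\Pi W\|_2\le\|W\|,$$

where the last inequality follows by duality.

Set $f(W)=8\epsilon\lambda F(\Pi W/\lambda)$. A call at $W$ returns $8\epsilon\,\Pi^*$ applied to the oracle's answer at $\Pi W/\lambda$. Any method for $f$ is then a randomized algorithm for $F$, and $\|\nabla f(W)\|_*=8\epsilon\|\nabla F(\Pi W/\lambda)\|_2$.

*Smoothness.* For $s>1$, the line restrictions satisfy

$$\|h^{(k)}(t)-h^{(k)}(0)\|_*\le8\epsilon\lambda^{-k}\min\{2\ell_k,\ell_{k+1}|t|/\lambda\}\le8\epsilon C_s\lambda^{-s}|t|^\mu,$$

with $C_s=\max\{2\ell_k,\ell_{k+1}\}$. For $s=1$, the final bound holds with $C_1=\ell_1$. Choose

$$\lambda=\Big(\frac{8\epsilon C_s}{L_s}\Big)^{1/s},\qquad K=\Big\lfloor\frac D{96\epsilon\lambda}\Big\rfloor,\qquad \vartheta=\Big(\frac{368\epsilon}{\sqrt r\,\sigma}\Big)^{\frac p{p-1}}.$$

For small $\epsilon$ we have $K\ge3$ and $\vartheta\le1$. Assumption 3 holds, and the gap is at most $D$. The gradient has Lipschitz constant $8\epsilon\ell_1/\lambda$. This equals $L$ if $s=1$ and tends to zero with $\epsilon$ if $s>1$, so Assumption 1 holds.

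*Noise.* Since $\mathbb E|z/\vartheta-1|^p\le2\vartheta^{1-p}$, we have

$$\mathbb E\|\xi\|_F^p\le2\vartheta^{1-p}\Big(\frac{184\epsilon}{\sqrt r}\Big)^p=2^{1-p}\sigma^p\le\sigma^p.$$

*Number of calls.* Let $n_0=K/(4\vartheta)\le(K-\log4)/(2\vartheta)$, and count the output as one more query. Suppose the expected number of queries is at most $n_0/8$ on every instance. By Markov's inequality and property 3, with probability at least $3/8$ the output satisfies $\|\nabla f(\widehat W)\|_*\ge4\epsilon$. Its expected gradient norm then exceeds $\epsilon$ on some instance, a contradiction.

Thus more than $n_0/8-1$ expected calls are needed. Substituting $K$, $\lambda$ and $\vartheta$ gives the claim for small $\epsilon$. ∎
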